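# Four Objectives for Free: The Price of Diversity in Multi-Objective Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ demonstrations are spread over $L$ Pareto-optimal experts of a Multi-Objective Markov Decision Process (MOMDP) with $S$ states, $A$ actions and $d$ objectives. Rewards, dynamics and preferences are unknown, and the experts may disagree everywhere. We ask how much less these data are worth than $N$ demonstrations from one expert, which give error of order $S/N$. For $L\le S$, and for every fixed $d$ and discount factor, we show that the minimax error grows, up to logarithms, by the factor

$$\min\{m,\;A^{1-\theta}m^{\theta}\},\qquad m=\min\{L,N/S\},\qquad \theta=\max\Big\{0,\frac{d-4}{2d-2}\Big\}.$$

With boundedly many actions, diversity is therefore free for up to four objectives and has a polynomial price from five onward. The upper bound holds for the average regret of a learner that imitates every expert. The lower bound holds even if the learner only needs one policy anywhere near the Pareto front. The exponent is the one that governs the approximation of zonoids by zonotopes.

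## 1 Introduction

Large demonstration datasets have many contributors. Each supplies few samples and balances the objectives of the task differently. Sheebaelhamd, Viano, Cevher and Vernade [1] model the contributors as Pareto-optimal policies of one MOMDP. They show that cloning the merged data can give a dominated policy, while cloning each expert separately needs a number of samples per expert that is linear in $S$. Their algorithm, MA-BC, shares data at the states where no conflict is observed.

The guarantee for MA-BC improves on separate cloning only through the states where *all* experts agree. A large population may have no such state. The guarantee is then of order $LS/N$, which is $L$ times the error obtained from a single expert with the same budget. However, that analysis uses Pareto optimality only to turn closeness to an expert into closeness to the front. It does not examine whether sharing a front makes conflicting experts informative about each other.

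> *How much is lost when demonstrations come from many points of the Pareto front instead of one?*

We call the factor by which the minimax error exceeds $S/N$ the **price of diversity**. We determine it for every number of objectives and find a transition between four and five.

**Contributions and outline.** Section 2 sets up the problem and shows that the optimal values of an MOMDP are reproduced by a sparse transition kernel. Section 3 turns this into an algorithm, Critic Pooling, whose guarantee needs no agreement or concentrability assumption (Theorem 3.1). It then gives our main result, a lower bound for learning even one Pareto-optimal policy (Theorem 3.2). The two bounds match in $L$, $N$, $S$ and $A$ simultaneously when $L\le S$. Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Preliminaries

Throughout, $S,A,d\ge2$ and $\gamma\in[1/2,1)$. Constants $c,C>0$ depend only on $d$ and may change from line to line. We write

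$$H=\frac1{1-\gamma},\qquad k=d-1,\qquad \beta=\frac12+\frac3{2k}=\frac{d+2}{2d-2},\qquad \theta=\max\{0,1-\beta\}.$$

### 2.1 Multi-Objective Markov Decision Processes

**Setup.** We use the model of [1]. An MOMDP has a state space $\mathcal X$ of size $S$, an action space $\mathcal A$ of size $A$, a kernel $P$, an initial distribution $\nu_0$ and rewards $r(x,a)\in[0,1]^d$. A stationary policy $\pi$ has discounted return $J(\pi)\in\mathbb R^d$. Its normalized occupancy measure is $\mu^\pi$, with state marginal $\nu^\pi$.

**Solution concept.** For a preference $w$ in the simplex $\Delta_d$, define

$$\mathrm{Reg}_w(\pi)=\max_{\pi'}w^\top\big(J(\pi')-J(\pi)\big),\qquad \mathrm{gap}(\pi)=\min_{w\in\Delta_d}\mathrm{Reg}_w(\pi).$$

The set of returns is a polytope. By the minimax theorem, $\mathrm{gap}(\pi)$ is thus the largest amount by which all objectives can be improved at once. A policy is Pareto-optimal if and only if it has zero regret for some strictly positive $w$ [4].

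These quantities bracket the notion of an $\varepsilon$-approximate Pareto front ($\varepsilon$-PF) policy in [1]. A random policy $\hat\pi$ with $\mathbb E\,\mathrm{Reg}_w(\hat\pi)\le\varepsilon$ for a strictly positive $w$ is $\varepsilon$-PF. Conversely, an $\varepsilon$-PF policy satisfies $\mathbb E\,\mathrm{gap}(\hat\pi)\le\min_w\mathbb E\,\mathrm{Reg}_w(\hat\pi)\le\varepsilon$. We bound regret from above and the gap from below, so both bounds apply to that notion.

**Structural properties.** Let $q_w$ and $v_w$ be $(1-\gamma)$ times the optimal action-value and value functions of the reward $w^\top r$. Put $\delta_w(x,a)=v_w(x)-q_w(x,a)\in[0,1]$. The performance difference lemma gives

$$\mathrm{Reg}_w(\pi)=H^2\sum_{x,a}\mu^\pi(x,a)\,\delta_w(x,a).\tag{1}$$

Convexity of $v_w$ in $w$ gives these functions a short description.

**Theorem 2.1 (Sparse surrogate).** *For every MOMDP, all $w_1,\dots,w_L\in\Delta_d$ and every integer $b\ge1$, there is a kernel $\tilde P$ with at most $b$ successors per state-action pair whose normalized optimal action values satisfy*

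$$\max_\ell\|\tilde q_{w_\ell}-q_{w_\ell}\|_\infty\le CH\sqrt{\log 2L}\;b^{-\beta}.$$

Sampling $b$ successors independently would give $b^{-1/2}$. The improvement to $b^{-\beta}$ adapts the discrepancy method used for zonoids [6, 7].

### 2.2 Imitation Learning from Many Experts

There are $L$ deterministic Pareto-optimal experts $\pi_\ell$, each optimal for a strictly positive preference $w_\ell$. The learner receives $n$ independent samples from each $\mu^{\pi_\ell}$, labeled by $\ell$, so that $N=Ln$. It knows $\mathcal X,\mathcal A,d,\gamma$ and nothing else. We consider two minimax risks:

$$\mathfrak R_{\rm all}=\inf\sup\ \frac1L\sum_{\ell=1}^L\mathbb E\,\mathrm{Reg}_{w_\ell}(\hat\pi_\ell),\qquad \mathfrak R_{\rm one}=\inf\sup\ \mathbb E\,\mathrm{gap}(\hat\pi).$$

The infima are over learners. The suprema are over MOMDPs, experts and their preferences. Returning $\hat\pi_\ell$ for a random $\ell$ shows that $\mathfrak R_{\rm one}\le\mathfrak R_{\rm all}$. We set

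$$m=\min\{L,N/S\},\qquad \Phi(m)=\min\{m,\,A^{1-\theta}m^\theta\}.$$

**Reduction to single-expert imitation.** Behavioral cloning (BC) on each dataset has regret at most $\min\{H,H^2S/n\}\le H^2Sm/N$ [1, 2]. It therefore pays a price of at most $m$. When no state is common to all experts, the bound for MA-BC is of the same order.

## 3 Critic Pooling

Our algorithm shares hypotheses about which actions are *bad* for whom. For $j=1,\dots,\lceil\log_2N\rceil$, let $\mathcal B_j$ consist of the sets of triples $(\ell,x,a)$ whose action gap exceeds $2^{-j-1}$ in some sparse, discretized MOMDP. Appendix B.2 gives the sparsity and the discretization. Let $\mathcal B_0$ consist of the sets $\{(\ell,x,a):a\ne\pi'_\ell(x)\}$ for deterministic policies $\pi'_1,\dots,\pi'_L$.

Let $T=\lceil H\log N\rceil$. A **critic** $f$ consists of an index $j$, a set $B\in\mathcal B_j$, a delay $s\in\{0,\dots,T\}$ and maps $\phi_1,\dots,\phi_s:\mathcal X\times\mathcal A\to\mathcal X$. The prior $W_1$ draws these items uniformly, in this order.

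Starting from $(x_0,a_0)=(x,a)$, generate $x_i=\phi_i(x_{i-1},a_{i-1})$ and $a_i\sim\pi(\cdot|x_i)$. Define

$$Q_f^\pi(\ell,x,a)=\mathbb P\big[(\ell,x_s,a_s)\in B\big],\qquad V_f^\pi(\ell,x)=\sum_a\pi(a|x)\,Q_f^\pi(\ell,x,a).$$

> **Algorithm 1: Critic Pooling**
>
> **Input:** the samples $(\ell_t,X_t,A_t)_{t=1}^N$, in any order fixed in advance.
>
> 1. If $m\le A$, run BC on each dataset and stop.
> 2. Set $\eta=1/(4T)$. For $t=1,\dots,N$:
>    - Find a stationary policy $\pi^t$ that is supported, at every $x$, on $\arg\min_a\sum_fW_t(f)\,Q_f^{\pi^t}(\ell_t,x,a)$.
>    - Set $W_{t+1}(f)=W_t(f)\big[1+\eta V_f^{\pi^t}(\ell_t,X_t)-\eta Q_f^{\pi^t}(\ell_t,X_t,A_t)\big]$.
>
> **Output:** $\hat\pi_\ell=\pi^t$, with $t$ uniform among the rounds where $\ell_t=\ell$.

The policy $\pi^t$ exists by Kakutani's fixed point theorem, since $Q_f^\pi$ is continuous in $\pi$.

**Why the critics look ahead.** An optimal action that the expert does not take can lead to states the expert never visits. Avoiding bad actions on the expert's own states is therefore insufficient. Each critic guesses the dynamics, and gains weight when it finds that the learner is more likely than the expert to reach a bad action later.

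**Theorem 3.1 (Upper bound).** *Let $\iota=\log(SANH)$. The output of Algorithm 1 satisfies*

$$\frac1L\sum_\ell\mathbb E\,\mathrm{Reg}_{w_\ell}(\hat\pi_\ell)\le CH^6\iota^4\;\frac{L+S\min\{\Phi(m),\,AS^\theta\}}{N}.$$

In particular, for fixed $d$ and $\gamma$, average error $\varepsilon$ is reached with

$$N=\tilde O\Big(L\varepsilon^{-1}+SA\,\varepsilon^{-\max\{1,\;2(d-1)/(d+2)\}}\Big)$$

samples, compared with $LS/\varepsilon$ for separate cloning.

**Is the exponent necessary?** One might expect a single policy on the front to be easier to learn, since the learner may aim at whichever trade-off its data describe best. The next theorem rules this out.

**Theorem 3.2 (Lower bound).** *For all $L,n\ge1$,*

$$\mathfrak R_{\rm one}\ge\frac{c}{(\log 2S)^C}\cdot\frac{S\,\Phi(\min\{m,S\})}{N},\qquad \mathfrak R_{\rm all}\ge\frac{L}{16N}.$$

*For $A=2$, the first bound holds even if the learner is told $w_1,\dots,w_L$.*

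**Corollary 3.3 (The price of diversity).** *Fix $d$ and $\gamma$. If $L\le S$, then*

$$\mathfrak R_{\rm one}=\tilde\Theta\big(S\,\Phi(m)/N\big)\qquad\text{and}\qquad\mathfrak R_{\rm all}=\tilde\Theta\big(S\,\Phi(m)/N\big).$$

*If $A$ is fixed, then $\mathfrak R_{\rm all}=\tilde\Theta\big((L+S\,\Phi(\min\{m,S\}))/N\big)$ with no restriction on $L$.*

For example, when $A\le N/S\le L\le S$, both risks have the following order.

| Objectives | $2,3,4$ | $5$ | $6$ | $10$ | any $d\ge4$ |
|---|---|---|---|---|---|
| Minimax error | $SA/N$ | $(SA/N)^{7/8}$ | $(SA/N)^{4/5}$ | $(SA/N)^{2/3}$ | $(SA/N)^{\frac{d+2}{2d-2}}$ |

**On the role of four objectives.** The intuition is as follows. At a state with two actions, $M$ Pareto-optimal experts can follow an arbitrary pattern of choices, but only with action gaps of about $M^{-\beta}$. Diversity then multiplies the number of mistakes by $M$ and the cost of each mistake by $M^{-\beta}$. The product grows exactly when $\beta<1$, that is, when $d\ge5$.

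**Relation to the lower bound of [1].** That bound concerns one designated expert out of two, and shows that nobody else can reveal what it does in its private states. Theorem 3.1 bounds an average over experts, so the two results are consistent.

## 4 Conclusions

Sharing a Pareto front makes experts informative about each other even when they agree nowhere. For $L\le S$, imitating all of them is, up to logarithms, no harder than finding one Pareto-optimal policy. With boundedly many actions, both tasks match the single-expert rate exactly when $d\le4$.

Three questions remain open. Algorithm 1 is not computationally efficient. We have not determined the optimal dependence on $H$, and our upper bound has $H^6$ where BC has $H^2$. Finally, when $m>S$, our bounds on $\mathfrak R_{\rm all}$ can differ by a factor of up to $A$.

## A Related Work

**Imitation from one or several experts.** Single-expert rates are established in [2, 3], and our lower bound uses the rare-state device of [2]. The closest work is [1], whose rates do not involve $d$. Multi-task guarantees are known when the policies share a representation [14], or have low-rank logits and satisfy a coverage condition [15]. We assume neither. With known rewards and a generative model, the number of objectives costs only a logarithmic factor [16], whereas here it changes the exponent.

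**Value-based imitation.** The one-pass reweighting in Algorithm 1 follows Joshi et al. [8], who treat contextual bandits with a method related to [11]. The update is the Prod rule of [12]. Scoring the learner's own action values on expert data is the principle of [9]. Realizability of the expert's values alone does not give state-independent offline guarantees [10], and our critics accordingly model the dynamics. Writing a kernel as a mixture of deterministic maps is used in [13].

**Zonoids and shallow networks.** The exponent $\beta$ first appeared in the lower bound of [5] for approximating the Euclidean ball by sums of segments. Matching upper bounds for all zonoids are in [6, 7]. Lemma B.1 follows their support-reduction scheme, combined with Dudley's idea [17] of discretizing a point and its normal together. Lemma B.3 is a finite interpolation form of the entropy lower bound for shallow ReLU networks [20]. To our knowledge, this exponent has not previously been connected to imitation learning.

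## B Omitted Proofs

We identify $w\in\Delta_d$ with its first $k$ coordinates $z$. These range over $\Omega=\{z\ge0:\sum_iz_i\le1\}$, a subset of the Euclidean unit ball. Unmarked norms are Euclidean. We use two published results.

**Partial coloring** ([18], started at $0$, with the tolerance sent to $0$). Let $u_i\in\mathbb R^s$ and $\lambda_i\ge0$ satisfy $\sum_ie^{-\lambda_i^2/16}\le s/16$. Then some $\chi\in[-1,1]^s$ has at least $s/2$ coordinates equal to $\pm1$ and satisfies $|\langle\chi,u_i\rangle|\le\lambda_i\|u_i\|$ for all $i$.

**Spectral sparsification** [19]. For finitely many $u_i\in\mathbb R^s$, there are weights $t_i\ge0$, at most $4s$ of them nonzero, with $\sum u_iu_i^\top\preceq\sum t_iu_iu_i^\top\preceq9\sum u_iu_i^\top$.

### B.1 Proof of Theorem 2.1

**Lemma B.1.** *Let $g_1,\dots,g_S$ be convex functions on $\mathbb R^k$ with subgradients in $[-1,1]^k$ and values in $[0,1]$ on $\Omega$. Fix $L$ points of $\Omega$. For every probability vector $p$ and every $b\ge1$, there is a probability vector $\tilde p$ with at most $b$ nonzero entries such that, at all $L$ points,*

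$$\Big|\sum_j(\tilde p_j-p_j)g_j(z)\Big|\le C\sqrt{\log2L}\;b^{-\beta}.$$

*Proof.* We may assume that $b\ge64(k+2)$, since otherwise any point mass works. Suppose that $p$ has support size $s>b$. Let $R$ be the largest integer with $1+(k+1)R^k\le s/64$, so that $R\ge cs^{1/k}$.

Choose subgradients $\nabla g_j$ at the $L$ points and put $\bar g=\sum_jp_j\nabla g_j$. Cut $[-1,2]^k$ into $R^k$ cubes of diameter $\varrho=3\sqrt k/R$. Classify the points by the cube containing $z+\bar g(z)$, and pick a representative of each class. If $z$ has representative $z_0$, then

$$\|z-z_0\|^2+2\langle\bar g(z)-\bar g(z_0),z-z_0\rangle\le\varrho^2,$$

and both terms are nonnegative. By convexity, the residual $e_j(z)=g_j(z)-g_j(z_0)-\langle\nabla g_j(z_0),z-z_0\rangle$ satisfies

$$0\le e_j(z)\le\langle\nabla g_j(z)-\nabla g_j(z_0),z-z_0\rangle.$$

Hence $e_j(z)\le2\sqrt k\varrho$ and $\sum_jp_je_j(z)\le\varrho^2/2$. It follows that

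$$\sum_jp_je_j(z)^2\le\sqrt k\,\varrho^3\le Cs^{-3/k}.\tag{2}$$

Let $I$ index the $\lceil s/2\rceil$ smallest nonzero entries of $p$, each of which is at most $2/s$. Apply partial coloring in $\mathbb R^I$ with the following constraints:

- threshold $0$ for the vector $(p_j)$;
- threshold $0$, at each representative, for $(p_jg_j(z_0))$ and the $k$ coordinates of $(p_j\nabla g_j(z_0))$;
- threshold $4\sqrt{\log32L}$ for each of the $L$ vectors $(p_je_j(z))$.

The hypothesis holds because $s/64+1/32\le|I|/16$. After replacing $\chi$ by $-\chi$ if necessary, at least $s/8$ coordinates equal $-1$.

Replace $p_j$ by $p_j(1+\chi_j)$ for $j\in I$. The result is a probability vector with support size at most $7s/8$. The affine parts cancel exactly, so by (2) the sum $\sum_jp_jg_j(z)$ changes by

$$\Big|\sum_{j\in I}\chi_jp_je_j(z)\Big|\le C\sqrt{\log2L}\,\big(s^{-1}s^{-3/k}\big)^{1/2}=C\sqrt{\log 2L}\;s^{-\beta}.$$

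Repeat until the support size is at most $b$. The errors are bounded by a geometric series. ∎

The function $z\mapsto v_w(x)$ is a maximum of functions $w^\top y$ with $y\in[0,1]^d$, so it satisfies the hypotheses of the lemma. Apply the lemma to each $P(\cdot|x,a)$ to obtain $\tilde P$. For any two MDPs with scalar rewards, subtracting the Bellman optimality equations gives

$$\|\tilde q-q\|_\infty\le H\big\|(1-\gamma)(\tilde r-r)+\gamma(\tilde P-P)v\big\|_\infty.\tag{3}$$

This proves Theorem 2.1. ∎

### B.2 Proof of Theorem 3.1

If $m\le A$, then $\min\{\Phi(m),AS^\theta\}=m$ and the BC bound suffices. Assume from now on that $m>A$. For a set $B$ of triples, write $B_\ell=\{(x,a):(\ell,x,a)\in B\}$ and

$$\hat\mu(B)=\frac1L\sum_\ell\mathbb E\,\mu^{\hat\pi_\ell}(B_\ell)=\frac1N\sum_t\mathbb E\,\mu^{\pi^t}(B_{\ell_t}).$$

Call $B$ *avoided* if $\mu^{\pi_\ell}(B_\ell)=0$ for every $\ell$.

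**Lemma B.2.** *Every avoided $B\in\mathcal B_j$ satisfies $\hat\mu(B)\le CH^2\iota\,\big(\log|\mathcal B_j|+H\iota^2SA\big)/N$.*

*Proof.* By the choice of $\pi^t$, the total weight never increases. Hence $W_{N+1}(f)\le1$ for every critic. Use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and $(V-Q)^2\le V+Q$ for $V,Q\in[0,1]$. These give

$$(1-\eta)\sum_tV_f^{\pi^t}(\ell_t,X_t)\le(1+\eta)\sum_tQ_f^{\pi^t}(\ell_t,X_t,A_t)+\frac1\eta\log\frac1{W_1(f)}.$$

Thus every critic with index $j$ and set $B$ satisfies

$$\sum_tV_f^{\pi^t}(\ell_t,X_t)\le\Big(1+\frac1T\Big)\sum_tQ_f^{\pi^t}(\ell_t,X_t,A_t)+\Lambda,\tag{4}$$

where $\Lambda=CT(\log|\mathcal B_j|+TSA\iota)$.

Fix the data and the delay $s$. Average (4) over the maps, drawing $\phi_i(x,a)\sim P(\cdot|x,a)$ independently for all $i,x,a$. This replaces $V_f^{\pi^t}$ and $Q_f^{\pi^t}$ by $V^t_s$ and $Q^t_s$, the probabilities of being in $B_{\ell_t}$ after $s$ steps of $\pi^t$ under the true kernel. Put

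$$U_s=\sum_t\mathbb E\,V_s^t(X_t),\qquad E_s=\sum_t\mathbb E\langle\nu_0,V_s^t\rangle.$$

The sample $(X_t,A_t)$ is independent of $\pi^t$. Since $B$ is avoided, $Q^t_0(X_t,A_t)=0$ almost surely, and so $U_0\le\Lambda$. For $s\ge1$ we have $Q_s^t=PV_{s-1}^t$. The flow equation $\nu^{\pi_\ell}=(1-\gamma)\nu_0+\gamma\mu^{\pi_\ell}P$ then gives

$$\gamma\sum_t\mathbb E\,Q_s^t(X_t,A_t)=U_{s-1}-(1-\gamma)E_{s-1}.$$

With $\lambda=\gamma/(1+1/T)$, inequality (4) becomes

$$\lambda U_s\le U_{s-1}-(1-\gamma)E_{s-1}+\lambda\Lambda.$$

Multiply by $\lambda^{s-1}$ and sum over $1\le s\le T$ to obtain $(1-\gamma)\sum_{s<T}\lambda^sE_s\le H\Lambda$. Since $\gamma^s\le e\lambda^s$ for $s\le T$ and $\gamma^T\le1/N$,

$$N\hat\mu(B)=(1-\gamma)\sum_{s\ge0}\gamma^sE_s\le eH\Lambda+1.\qquad∎$$

**Step 1: the families $\mathcal B_j$.** Let $\epsilon=2^{-j}$ and $b=\min\{S,\lceil C(H\sqrt\iota/\epsilon)^{1/\beta}\rceil\}$. Consider all models $(\tilde P,\tilde r,\tilde w_1,\dots,\tilde w_L)$ that have at most $b$ successors per state-action pair and whose entries are multiples of $1/\lceil8H(S+d+1)/\epsilon\rceil$. The family $\mathcal B_j$ consists of their sets

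$$\{(\ell,x,a):\tilde\delta_{\tilde w_\ell}(x,a)>\epsilon/2\}.$$

Counting the models, and using $1/\beta\le2$, gives

$$\log|\mathcal B_j|\le C\iota(L+SAb)\le CH^2\iota^2\big(L+SA\min\{S,\epsilon^{-1/\beta}\}\big).$$

**Step 2: each scale is controlled.** Theorem 2.1 gives a $b$-sparse model whose action values are within $\epsilon/8$ of the true ones (keep $P$ if $b=S$). By (3), rounding it costs at most another $\epsilon/8$. Its action gaps are therefore within $\epsilon/2$ of the true gaps.

The corresponding member of $\mathcal B_j$ contains $B^\epsilon=\{(\ell,x,a):\delta_{w_\ell}(x,a)>\epsilon\}$. It is avoided, because $\delta_{w_\ell}$ vanishes on the support of $\mu^{\pi_\ell}$ by (1).

We may also redefine each expert to act optimally at the states it never visits. Then $\{(\ell,x,a):a\ne\pi_\ell(x)\}$ is an avoided member of $\mathcal B_0$ containing $B^\epsilon$, and $\log|\mathcal B_0|\le LS\iota$.

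Apply Lemma B.2 to both sets, and use $\hat\mu\le1$ and $\min\{N,LS\}=Sm$. With $y=\min\{m/A,S\}\ge1$, we get

$$\hat\mu(B^\epsilon)\le CH^4\iota^3\,\frac{L+SA\min\{y,\epsilon^{-1/\beta}\}}N.$$

**Step 3: summing the scales.** We have $\epsilon\min\{y,\epsilon^{-1/\beta}\}\le y^\theta$. For $\beta\ge1$, this follows from $\epsilon^{1-1/\beta}\le1$. For $\beta<1$, it follows from $\min\{y,u\}\le y^{1-\beta}u^\beta$.

Every $\delta\in[0,1]$ satisfies $\delta\le1/N+\sum_{j=1}^{\lceil\log_2N\rceil}2^{1-j}\mathbf 1\{\delta>2^{-j}\}$. By (1), the average regret is at most

$$H^2\Big(\frac1N+\sum_j2^{1-j}\hat\mu\big(B^{2^{-j}}\big)\Big)\le CH^6\iota^4\,\frac{L+SAy^\theta}N.$$

Finally, $Ay^\theta=\min\{\Phi(m),AS^\theta\}$. ∎

### B.3 Proof of Theorem 3.2

**Proof intuition.** The optimal value of a state offering one last binary choice is a ReLU of the preference. A random transition to such states computes a shallow network. These networks fit arbitrary signs at $M$ preferences with margin $M^{-\beta}$, so each expert's actions can be made independent coin flips.

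Two more devices are needed. A *guard state*, at which all experts are indifferent, prevents the learner from aiming between the experts' preferences. *Decoy copies* of the network hide which experts share a preference, and this yields the dependence on $A$.

In all instances below, $x_{\rm end}$ is absorbing, has zero reward, and carries any unassigned initial mass. Unspecified rewards are zero, and unspecified transitions lead to $x_{\rm end}$. Experts play action $1$ unless stated otherwise.

**Two elementary bounds.** Take one state of initial mass $1/(2n)$ at which actions $1$ and $2$ pay the unit vectors $e_1$ and $e_2$. Draw each $w_\ell$ independently and uniformly from $\{e_i/2+\mathbf 1/(2d):i=1,2\}$. With probability at least $1/2$, expert $\ell$ is not observed at this state. The learner then errs with probability at least $1/2$, at cost at least $1/2$. Hence $\mathfrak R_{\rm all}\ge1/(16n)$, which is the second claim.

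Next, as in [2], take $S-1$ states of initial mass $1/(2\max\{N,S\})$. At each of them, one uniformly random action pays $1$ in every coordinate, and all experts play it. Each state is unobserved with probability at least $1/2$, so

$$\mathfrak R_{\rm one}\ge c\min\{1,S/N\}.\tag{5}$$

This holds for any fixed, known preferences.

**Interpolating signs.** Let $R$ be a power of two, and put $M=R^k$, $h=1/(dR)$ and $Z=\{h,2h,\dots,Rh\}^k$. Every point of $Z$ is a strictly positive preference.

**Lemma B.3.** *There are at most $4(M+1)$ affine $1$-Lipschitz functions $\psi_j$, with $|\psi_j|\le3$ on $\Omega$, and linear forms $\alpha_j$ on $\mathbb R^Z$ with the following properties. For every $\sigma\in\mathbb R^Z$, the function $F_\sigma=\sum_j\alpha_j(\sigma)(\psi_j)_+$ equals $\sigma$ on $Z$. Moreover, with $\Gamma=Ch^{-3/2}$,*

$$\sum_j|\alpha_j(\sigma)|\le\Gamma\|\sigma\|,\qquad\sum_j\|\alpha_j\|\le\Gamma\sqrt M.$$

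*Proof.* Let $u$ be uniform on the unit sphere of $\mathbb R^k$, and let $b$ be uniform on $[-2,2]$. For $\omega\in\mathbb R^Z$, put $g_u(b)=\sum_z\omega_z(u^\top z-b)_+$. We first show that

$$\mathbb E\,g_u(b)^2\ge ch^3\|\omega\|^2.\tag{6}$$

Let $\epsilon=h/\sqrt k\le1/2$. The second difference of $g_u$ is

$$g_u(b+\epsilon)-2g_u(b)+g_u(b-\epsilon)=\sum_z\omega_z\big(\epsilon-|u^\top z-b|\big)_+.$$

It vanishes for $|b|>1+\epsilon$, so its $L^2(\mathbb R)$ norm is at most $4\|g_u\|_{L^2[-2,2]}$. Put $\hat\omega(\zeta)=\sum_z\omega_ze^{-i\zeta^\top z}$. The Fourier transform of the second difference has modulus

$$|\hat\omega(su)|\,\epsilon^2\Big(\frac{\sin(\epsilon s/2)}{\epsilon s/2}\Big)^2,$$

which is at least $4\epsilon^2|\hat\omega(su)|/\pi^2$ for $|s|\le\pi/\epsilon$. Plancherel's theorem and polar coordinates give

$$\mathbb E\,g_u(b)^2\ge ch^4\int_{\|\zeta\|\le\pi/\epsilon}|\hat\omega(\zeta)|^2\|\zeta\|^{1-k}\,d\zeta\ge ch^{k+3}\int_{[-\pi/h,\pi/h]^k}|\hat\omega(\zeta)|^2\,d\zeta.$$

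By Parseval's identity, the last integral equals $(2\pi/h)^k\|\omega\|^2$. This proves (6).

Consider the random vector $\big(1,((u^\top z-b)_+)_{z\in Z}\big)\in\mathbb R^{M+1}$. By Carathéodory's theorem, its second moment matrix is a finite convex combination of outer products of such vectors. Spectral sparsification gives at most $4(M+1)$ functions $\psi_j(z)=u_j^\top z-b_j$ and weights $t_j>0$. The first coordinate shows that $\sum_jt_j\le9$. By (6), the matrix $\Psi_{zj}=\sqrt{t_j}\,(\psi_j(z))_+$ satisfies $\Psi\Psi^\top\succeq ch^3\,\mathrm{Id}$.

The pseudoinverse $\Psi^\dagger$ is therefore a right inverse. Its operator norm is at most $Ch^{-3/2}$, and its Frobenius norm is at most $Ch^{-3/2}\sqrt M$. Set $\alpha_j(\sigma)=\sqrt{t_j}\,(\Psi^\dagger\sigma)_j$. Both bounds follow from the Cauchy–Schwarz inequality. ∎

We enlarge this dictionary in two ways. First, the $\ell_1$ distance $\mathrm{dist}(z,Z)$ is a linear combination of $2kR$ one-coordinate ReLUs, with absolute coefficients summing to at most $4kR$. We add these, with $\alpha_j=0$. Second, we add $\psi_0=0$ and use its coefficient to make all coefficient sums vanish, doubling $\Gamma$.

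We obtain an index set $I$ of size at most $CM$, and numbers $\omega_j$, such that

$$\sum_j\alpha_j=0,\qquad \mathrm{dist}(\cdot,Z)=\sum_j\omega_j(\psi_j)_+,\qquad\sum_j\omega_j=0,\qquad\sum_j|\omega_j|\le\frac8h.$$

Let $\lambda=C\sqrt{\log S}$ with $C$ large, and define

$$p_j=\frac{\|\alpha_j\|}{2\sum_i\|\alpha_i\|}+\frac{|\omega_j|}{2\sum_i|\omega_i|},\qquad\tau=\frac{\min\{M^{-1/2},h\}}{64\sqrt k\,\lambda\Gamma}.$$

Discard the indices with $p_j=0$. Then $p$ is a probability vector, and

$$\tau\lambda\|\alpha_j\|\le p_j,\qquad h|\omega_j|/16\le p_j.\tag{7}$$

**Construction of the hard MOMDP.** Put $D=\lceil\log_2(64S)\rceil$ and $K=4096D^3$. Suppose that $M$ and an integer $G\ge1$ satisfy

$$M\ge K,\qquad 2G\le A,\qquad KGM\le c_0\min\{m,S\},\tag{8}$$

where $c_0=c_0(d)\le1$ is sufficiently small. We choose $M$ and $G$ in Step 6. Set

$$S'=\lfloor S/2\rfloor,\qquad n'=\frac{16DN}{GM},\qquad\rho=\frac{S'}{2Kn'}\le\frac12.$$

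*States.* There are $S'$ hard states, each of initial mass $\rho/S'$, and a guard state of initial mass $\rho$. There are also leaves $(\kappa,j)\in[K]\times I$, which form $K$ copies of the dictionary. By (8), these states and $x_{\rm end}$ number at most $S$. We pad with unreachable states.

*Rewards.* Draw $\kappa^\star\in[K]$ uniformly. Only the leaves of copy $\kappa^\star$ pay. At $(\kappa^\star,j)$, action $1$ has scalarized reward $1/2+\psi_j(z)/6$, and every other action has scalarized reward $1/2$. Both are affine in $z$ with values in $[0,1]$ on $\Omega$, so they come from reward vectors in $[0,1]^d$.

*Types.* Identify $Z$ with the field of order $M$, and identify $[K]$ with $K$ of its elements. Choose $G$ distinct polynomials $g$ of degree at most $D$ with zero constant term, including $g=0$. We call them groups.

A type is a pair $(g,i)$ with $i\in Z$, and its label in copy $\kappa$ is $i+g(\kappa)$. In each copy, the labels within a group enumerate $Z$. Two distinct types have equal labels in at most $D$ copies. Assign the $L$ experts to the $GM$ types as evenly as possible. An expert's preference is its label in copy $\kappa^\star$.

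*Signs.* Draw independent uniform signs $\sigma(x,g,i)$ for all hard states and types, and one more sign $\xi$. Define $\sigma^\kappa_{x,g}(z)=\sigma(x,g,z-g(\kappa))$ for $z\in Z$, using field subtraction. Let $F^\kappa_{x,g}$ be the interpolant of $\sigma^\kappa_{x,g}$ from Lemma B.3.

Call $x$ *regular* if, for all $g,\kappa,j$, we have $|\alpha_j(\sigma^\kappa_{x,g})|\le\lambda\|\alpha_j\|$ and $\tau F^\kappa_{x,g}$ is $(h/64)$-Lipschitz.

*Transitions.* An action with *tilt* $(\epsilon_{\kappa,j})$ moves to the leaf $(\kappa,j)$ with probability $(p_j+\epsilon_{\kappa,j})/K$.

- At the guard, action $1$ has tilt $0$. Every other action has tilt $\xi h\omega_j/16$.
- At the hard states, name $2G$ of the actions $(g,\pm)$. If $x$ is regular, action $(g,\pm)$ has tilt $\pm\tau\alpha_j(\sigma^\kappa_{x,g})$. All remaining actions at hard states have tilt $0$.

These are probability distributions by (7) and the vanishing coefficient sums.

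*Experts.* Type $(g,i)$ plays $(g,\sigma(x,g,i))$ at the hard state $x$, and action $1$ at the guard. At the leaf $(\kappa,j)$, it plays action $1$ if $\psi_j$ is positive at its label in copy $\kappa$, and action $2$ otherwise.

**Step 1: the experts are Pareto-optimal.** Put $\upsilon=\gamma/(6K)$. For preference $z$, an action with tilt $\epsilon$ has unnormalized optimal value

$$\bar Q(z)+\upsilon\sum_j\epsilon_{\kappa^\star,j}(\psi_j(z))_+,$$

where $\bar Q$ does not depend on the action. For action $(g,\pm)$ at a regular state, the second term is $\pm\upsilon\tau F^{\kappa^\star}_{x,g}(z)$. For the tilted guard actions, it is $\xi\upsilon h\,\mathrm{dist}(z,Z)/16$.

At an expert's preference, all guard actions tie, and so do all actions at irregular states. At regular states the expert attains the maximum, $\upsilon\tau$. Its leaf actions are optimal by construction. Each expert is thus optimal for a strictly positive preference.

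The experts' policies, and the transitions they use, do not depend on $(\kappa^\star,\xi)$. Hence $(\kappa^\star,\xi)$ is independent of $\sigma$, the data and the output $\hat\pi$, taken jointly.

**Step 2: regularity and Poisson sampling.** The hyperplanes $\{\psi_j=0\}$, $j\neq0$, cut $\mathbb R^k$ into at most $(|I|+1)^k$ cells. On each cell, every partial derivative of $F_\sigma$ is a linear form in $\sigma$ of norm at most $\Gamma$. Also $\tau\sqrt k\lambda\Gamma\le h/64$.

All hard states are therefore regular as soon as each of at most $S^C$ linear forms in the signs is bounded by $\lambda$ times its norm. By Hoeffding's inequality, this has probability at least $0.99$.

Each type supplies at most $2N/(GM)=n'/(8D)$ samples. Draw instead an independent $\mathrm{Poisson}(n')$ number of samples from each type. With probability at least $1-GMe^{-n'/8}\ge0.99$, every type has enough samples, and we run the given learner on the first ones. Otherwise we output an arbitrary policy. The expected gap on the first event is at most the risk of the given learner.

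Let $O(x,g,i)$ indicate that type $(g,i)$ is observed at the hard state $x$. These indicators are independent. Each has mean at most $n'\rho/S'=1/(2K)$.

Put $y(x,g)=\hat\pi((g,+)|x)-\hat\pi((g,-)|x)$, so that $\sum_g|y(x,g)|\le1$. For $z\in Z$, define

$$\mathrm{Adv}(\kappa,z)=\frac1{S'}\sum_{x,g}y(x,g)\,\sigma^\kappa_{x,g}(z).$$

Split this sum into an observed part and an unobserved part, according to $O(x,g,z-g(\kappa))$.

**Step 3: the observed part.** Fix $(z_1,\dots,z_K)\in Z^K$. The *share* $s(g,i)$ of a type is the fraction of copies $\kappa$ in which its label is $z_\kappa$. Within each group, the shares sum to one and at most $K$ are positive. The observed part of $K^{-1}\sum_\kappa\mathrm{Adv}(\kappa,z_\kappa)$ is at most the average over $x$ of

$$Y_x=\max_g\sum_is(g,i)\,O(x,g,i)\in[0,1].$$

Call a type *heavy* if its share is at least $1/(32D)$. There are fewer than $64D$ heavy types. Otherwise, by inclusion–exclusion, $64D$ of them would cover a fraction at least $2-(64D)^2D/(2K)>1$ of the copies.

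We have $Y_x\le1/32$ unless one of two events occurs:

- A heavy type is observed at $x$. This has probability at most $64D/(2K)\le1/64$.
- In some group, at least $D$ types of positive share are observed at $x$. This has probability at most $G\binom KD(2K)^{-D}\le G2^{-D}\le1/64$.

Hence $\mathbb EY_x\le1/16$. The $Y_x$ are independent, so their average exceeds $1/8$ with probability at most $e^{-S'/128}$. By (8), $M^Ke^{-S'/128}\le0.01$. With probability at least $0.99$, the observed part is therefore at most $1/8$ for all tuples at once.

**Step 4: the unobserved part.** The frequencies of the leaves depend on the signs, so we must bound what they reveal. For a fixed type, the occupancy of $(\kappa,j)$ is

$$(1-\gamma)\gamma\rho\,(2p_j+\bar\epsilon_{\kappa,j})/K,$$

where $\bar\epsilon_{\kappa,j}$ is the average tilt of the type's actions at the hard states. This is an average of $S'$ independent variables in $[-p_j,p_j]$.

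Let $\mathbb P$ be the joint law of $\sigma$, the data and $\hat\pi$. Let $\mathbb Q$ be the law obtained when each leaf occupancy is replaced by its expectation over $\sigma$. The total leaf mass is unchanged. Bounding KL divergence by $\chi^2$ divergence for each sample gives

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le GMn'\sum_{\kappa,j}\frac\rho K\cdot\frac{p_j^2/S'}{p_j}=\frac{GM}{2K}\le c_0S.$$

Under $\mathbb Q$, the unobserved signs are independent and uniform given the data and $\hat\pi$. Let $\mathcal E$ be the event that the unobserved part of some $\mathrm{Adv}(\kappa,z)$ exceeds $1/8$. Since $\sum_{x,g}y(x,g)^2\le S'$, Hoeffding's inequality gives

$$\mathbb Q(\mathcal E)\le KMe^{-S'/128}\le e^{-S'/256}.$$

By the data processing inequality, and because (8) forces $S\ge1/c_0$,

$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{S'/256}\le0.01.$$

Combining Steps 2–4, with probability at least $0.96$ all hard states are regular, every type has enough samples, and

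$$\frac1K\sum_\kappa\max_{z\in Z}\mathrm{Adv}(\kappa,z)\le\frac14.\tag{9}$$

**Step 5: the output has regret for every preference.** Condition on $\sigma$, the data and $\hat\pi$ in this event. With probability at least $1/2$ over $\xi$, the policy $\hat\pi$ puts mass at least $1/2$ on the guard actions that are suboptimal off the grid. Suppose that it does.

Take any preference $w$, with coordinates $z\in\Omega$, and let $z^\circ\in Z$ be a nearest grid point. Keeping only the first time step in (1), and using Step 1,

$$\mathrm{Reg}_w(\hat\pi)\ge\rho\upsilon\Big[\frac h{32}\mathrm{dist}(z,Z)+\frac\tau{S'}\sum_x\Big(\max_g|F^{\kappa^\star}_{x,g}(z)|-\sum_gy(x,g)F^{\kappa^\star}_{x,g}(z)\Big)\Big].$$

By regularity, the second term in the bracket is $(h/32)$-Lipschitz in $z$. At $z^\circ$ it equals $\tau(1-\mathrm{Adv}(\kappa^\star,z^\circ))$. Since $\|z-z^\circ\|\le\mathrm{dist}(z,Z)$, the guard term pays for moving from $z$ to $z^\circ$. Minimizing over $w$ gives

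$$\mathrm{gap}(\hat\pi)\ge\rho\upsilon\tau\Big(1-\max_{z\in Z}\mathrm{Adv}(\kappa^\star,z)\Big).$$

Average over $\kappa^\star$ and $\xi$, and use (9). We obtain

$$\mathbb E\,\mathrm{gap}(\hat\pi)\ge0.96\cdot\frac12\cdot\frac34\,\rho\upsilon\tau\ge\frac c{(\log 2S)^C}\cdot\frac{SG}N\,M^{1-\beta}\min\{1,M^{1/2-1/k}\}.\tag{10}$$

This is an average over valid instances, so it bounds $\mathfrak R_{\rm one}$ from below.

**Step 6: choice of the parameters.** Write $\gtrsim$ for an inequality that holds up to a factor $C(\log2S)^C$. Put $m'=\min\{m,S\}$ and $m''=c_0m'/K$. Let $M_0$ be the least power of $2^k$ that is at least $K$.

If $m''<M_0$, then $\min\{1,N/S\}\gtrsim m'\ge\Phi(m')$, and (5) proves the claim. Otherwise, set

$$G=\min\{\lfloor A/2\rfloor,\lfloor m''/M_0\rfloor\}\gtrsim\min\{A,m'\}.$$

- For $d\le4$, take $M=M_0$. Then (8) holds, and (10) gives $\mathfrak R_{\rm one}\gtrsim SG/N\gtrsim S\Phi(m')/N$.
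- For $d\ge5$, take the largest power $M$ of $2^k$ with $GM\le m''$. Then (8) holds and $GM\gtrsim m'$. Now (10) gives $\mathfrak R_{\rm one}\gtrsim SG^{1-\theta}(GM)^\theta/N\gtrsim S\Phi(m')/N$.

Finally, if $A=2$, then $G=1$ and $g=0$. The preferences are then fixed in advance, so revealing them changes nothing. ∎
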